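\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\core}{core}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Identification of Nonlinear and Dependent Latent Factor Structure without Thresholdability or Unique Children}
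\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Zhou (2026) recover the structure of a nonlinear factor model with dependent factors under three assumptions: variables that share a factor are more dependent than variables that do not, a separating threshold is known, and every factor has a unique child.
We remove all three for models with bounded signals whose factors have product support.
The factors may otherwise be arbitrarily dependent, and may outnumber the observed variables.
Our method weights the data toward the extremes of a few observed variables, which holds their parents fixed, and measures how much the range of another variable shrinks.
For a class of maps that includes all strictly monotone ones, we determine exactly which part of the structure is identifiable.
When no child set contains another, the result extends to generic continuous maps.
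With a bounded number of parents per variable, sub-Gaussian additive noise and uniform regularity, a polynomial-time algorithm recovers the structure of $p$ variables from $O(\log p)$ samples, which is the optimal order.
\end{abstract}

\section{Introduction}

Interpreting a latent factor model begins with its structure: how many factors there are, and which observed variables each one affects.
When the factors are dependent, most guarantees for learning this structure rest on observed variables with a single parent, known as unique children, pure children or anchors.
Two of them per factor are used by \citet{Bing} for linear models, and by \citet{Moran22}, \citet{Kong} and \citet{Moran26} for nonlinear ones.
Rank constraints have also been carried over to nonlinear models \citep{Li}.
Unique children can be avoided when the factors are discrete.
\citet{Kivva} use an oracle that counts the mixture components of observed marginals, and \citet{Lee} treat binary factors under a double triangular condition.

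A second line of work reads the structure from graphs on the observed variables.
\citet{Markham} cover the dependence graph by cliques when the factors are independent, and \citet{Jiang} compare such graphs across interventions.
\citet{KZ23} allow correlated factors in a linear model by thresholding the correlations.
The closest work to ours is \citet{KZ26}, which extends this approach to nonlinear maps.
Their Theorem~1 gives high-dimensional consistency if (1) a pairwise dependence measure is larger on every parent-sharing pair than on every other pair, which they call thresholdability, (2) a threshold $\tau_0$ in the gap is supplied, and (3) every factor has a unique child.
They leave open the relaxation of (1) and (3), along with guarantees for partial recovery.

Assumption (2) also carries real information.
Take three standard Gaussian variables with correlations $0.81$, $0.27$ and $0.27$.
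They arise from one factor with loadings $(0.9,0.9,0.3)$.
They arise equally from two factors with correlation $0.5$, the first loading $0.9$ on $X_1$ and $X_2$ and the second loading $0.6$ on $X_3$.
Both models satisfy (1) and (3), so here the choice of $\tau_0$ decides the number of factors.
Some restriction on the model is therefore needed before the threshold can be given up.

We study observed variables $X_1,\dots,X_p$ generated from factors $Z=(Z_1,\dots,Z_d)$ by
\begin{equation}\label{model}
X_i=Y_i+\eta_i,\qquad Y_i=g_i(Z,\varepsilon_i).
\end{equation}
The vector $Z$ and the $2p$ errors $\varepsilon_i,\eta_i$ are mutually independent, and either kind of error may be absent.
This is the model of \citet{KZ26} with its additive noise written separately, and without the requirement $d<p$.
Our main restriction is that the signals $Y_i$ are bounded and that the support of $Z$ is a product.
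Gaussian factors with any nonsingular covariance, passed through saturating links and observed with Gaussian noise, are one instance.

The idea is that driving $Y_k$ to its maximum pins down its parents and leaves all other factors free to take any value, however dependent the factors are.
The range of another signal then shrinks only if one of its own parents has been pinned.
Repeating the operation shows which parents are shared after those of a chosen set of variables have been removed.

Several ingredients come from earlier work.
Product support replaces independence in bounded component analysis \citep{Cruces} and in representation learning \citep{Wang,Ahuja}, and ranges serve as a contrast for source separation in \citet{Pham}.
Learning from extremes is known in econometrics as identification at infinity \citep{Chamberlain,Heckman}.
We remove unknown additive noise by the characteristic function argument of \citet{Gassiat}.
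To our knowledge, using successive extremes to recover a factor structure is new, as is the resulting characterization.

We establish three results.
\begin{enumerate}
\item Under a nondegeneracy condition on $g$, thresholdability always holds for a new dependence measure, at every small enough threshold (Lemma~\ref{lem:thr}).
\item The distribution of $X$ determines an explicit family of child sets, the core, and in general nothing more (Theorem~\ref{thm:id}). The core is the whole structure under a condition far weaker than having unique children.
\item The core is recovered in polynomial time when $\log p=o(n)$, with no oracle threshold (Theorem~\ref{thm:cons}).
\end{enumerate}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:struct} introduces residual parent-sharing graphs and shows that they determine the core.
Section~\ref{sec:stat} obtains these graphs from the distribution and from a sample.
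Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:disc} discusses limitations.
Proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

We take supports in the extended real line, so that they are always compact.
Write $\cZ_a$ for the support of $Z_a$ and $\cE_i$ for that of $\varepsilon_i$.

\begin{condition}[Bounded Signal and Product Support]\label{con:bd}
The support of $Z$ is $\cZ=\cZ_1\times\dots\times\cZ_d$, and each $g_i$ is real-valued and continuous on $\cZ\times\cE_i$.
\end{condition}

The factors may be continuous or discrete.
After an increasing change of scale in each coordinate, we regard every $\cZ_a$ and $\cE_i$ as a subset of $[0,1]$.
Distances are measured in the maximum norm.

\begin{definition}[Support]
The support $A_0$ is the set of pairs $(i,a)$ such that changing $z_a$ alone changes $g_i$ somewhere on $\cZ\times\cE_i$.
\end{definition}

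For a differentiable map on a box, this is the Jacobian support of \citet{KZ26}.
We identify variables with their indices, and define parent sets and child sets by
\[
\pa(i)=\{a:(i,a)\in A_0\},\qquad \pa(K)=\bigcup_{k\in K}\pa(k),\qquad C_a=\{i:(i,a)\in A_0\}.
\]
Every factor is assumed to have a child, and supports are compared up to relabeling of the factors.
Throughout, $s\ge1$ is an upper bound on $\max_i|\pa(i)|$.

The \emph{unique child condition} (UCC) says that every factor has a child with no other parent.
An \emph{independent maximal clique} of a graph is a maximal clique with a vertex that lies in no other maximal clique.
These are exactly the closed neighborhoods that are cliques \citep[Lemma~3.2]{KZ23}.

\section{Structural Identifiability via Residual Graphs}\label{sec:struct}

The parent-sharing graph joins two variables when they have a common parent.
It cannot distinguish one factor with children $\{1,2,3\}$ from three factors with children $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.
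The two structures do differ once the parents of $X_3$ are deleted, since only the second keeps the edge $\{1,2\}$.

\begin{definition}[Residual Parent-Sharing Graph]
For $K\subseteq[p]$, the graph $\cG_K$ has vertex set $[p]$ and edge set
\[
E_K=\bigl\{\{i,j\}: i\ne j,\ \pa(i)\cap\pa(j)\not\subseteq\pa(K)\bigr\}.
\]
\end{definition}

Thus $\cG_\emptyset$ is the parent-sharing graph.
The part of the structure that these graphs reveal is the following.

\begin{definition}[Core]
A child set belongs to $\core(A_0)$ if, for some pair $i\ne j$, it is minimal under inclusion among the child sets that contain $i$ and $j$.
\end{definition}

\begin{condition}[Distinguishing Pair Condition]\label{con:dp}
Every factor $a$ has two children such that each of their other common parents has a child outside $C_a$.
\end{condition}

Condition~\ref{con:dp} says precisely that the child sets are distinct and all belong to the core.
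The core then gives both $d$ and $A_0$.
For distinct child sets of size at least two, the condition holds in each of these cases.
\begin{itemize}
\item No child set contains another. This includes the UCC, and permits $d=\binom{p}{\lfloor p/2\rfloor}$.
\item Any two child sets are nested or disjoint. This includes bifactor models, whose parent-sharing graph is complete.
\end{itemize}
In the second case, choose two children that do not lie together in any smaller child set.
The UCC also allows a factor with only one child.
If the UCC holds and every variable has a parent, those children are the variables outside all core sets, and can be added as singletons.

For $\{i,j\}\in E_K$, collect the variables whose addition to $K$ destroys this edge:
\begin{equation}\label{eq:I}
I_{ij}(K)=\bigl\{l\in[p]:\{i,j\}\notin E_{K\cup\{l\}}\bigr\}.
\end{equation}

\begin{lemma}[Structural Identifiability via Residual Graphs]\label{lem:graph}
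\leavevmode
\begin{enumerate}
\item[(a)] For each pair $i\ne j$, the maximal sets among $\{I_{ij}(K):|K|\le s-1,\ \{i,j\}\in E_K\}$ are the minimal child sets containing $i$ and $j$.
Hence the graphs $\cG_K$ with $|K|\le s$ determine $\core(A_0)$.
\item[(b)] Suppose that every factor has at least two children and no factor's child set contains another's.
Let $k$ be such that every factor $a$ satisfies $\pa(i)\setminus\pa(K)=\{a\}$ for some $i$ and some $K$ with $|K|\le k$; the value $k=s-1$ always qualifies.
Then the child sets are the minimal sets among the independent maximal cliques of size at least two of the graphs $\cG_K$, $|K|\le k$.
\end{enumerate}
\end{lemma}

In part (b), $k=0$ is the UCC and gives the clique search of \citet{KZ26}.
Their random model for the support shows how much is gained by going beyond it.

\begin{proposition}[Distinguishing Pairs under Random Parent Assignment]\label{prop:rand}
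Include each pair $(i,a)$ in $A_0$ independently with probability $\alpha\in(0,1)$, and condition on every variable having a parent.
Then Condition~\ref{con:dp} fails with probability at most
\[
d^2\exp\bigl(-p\alpha(1-\alpha)\bigr)+d(1+p\alpha)\exp\bigl(-(p-1)\alpha\bigr).
\]
\end{proposition}

At $\alpha=1/2$, for instance, $p\gg\log d$ suffices.
By comparison, a given factor has a unique child with probability at most $p/(2^d-1)$.

\section{Statistical Recovery via Range Loss}\label{sec:stat}

We now construct a dependence measure that is positive exactly on the edges of $\cG_K$.
We then show that additive noise does not affect it, and estimate it from data.

\subsection{Thresholdability}

Put $\bar g_k(z)=\max_{e\in\cE_k}g_k(z,e)$.
For a sequence $K$ of distinct indices, write $(K,k)$ for $K$ followed by a new index $k$.
A set of indices is read as a sequence in increasing order.

\begin{definition}[Clamping]
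Let $F_\emptyset=\cZ$, and let $F_{(K,k)}$ be the set of maximizers of $\bar g_k$ on $F_K$.
The range of variable $j$ after clamping $K$ is
\[
R_j(K)=\max_{F_K\times\cE_j}g_j-\min_{F_K\times\cE_j}g_j .
\]
\end{definition}

Clamping a variable should fix its parents.
Either of two assumptions guarantees this.

\begin{condition}[Nondegenerate Extremes]\label{con:ext}
At least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Peaked maps.} For each $(i,a)\in A_0$ there is a peak $\pi_{ia}\in\cZ_a$ such that replacing any $z_a\ne\pi_{ia}$ by $\pi_{ia}$ strictly increases $g_i(z,e)$, whatever the other arguments are.
\item[(b)] \emph{Generic maps.} No factor's child set contains another's. For every $K$, all points of $F_K$ agree on $\pa(K)$. Whenever $\pa(j)\setminus\pa(K)=\{a\}$, restricting $z_a$ to any one value strictly reduces the range of $g_j$ on $F_K\times\cE_j$.
\end{enumerate}
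\end{condition}

Case (a) places no restriction on the support.
It covers every map that is strictly increasing or strictly decreasing in each parent, including maps with interactions and non-additive errors.
It also covers non-monotone additive maps whose components each have a unique maximizer.
Case (b) covers an arbitrary continuous dependence on the parents, after almost any linear perturbation.

\begin{proposition}[Generic Nondegeneracy]\label{prop:gen}
Suppose that no factor's child set in $A_0$ contains another's.
Let $f_i$ be any continuous function of $z_{\pa(i)}$, and let $G_i:\R\times\cE_i\to\R$ be continuous and strictly increasing in its first argument.
For Lebesgue-almost every $\theta\in\R^{A_0}$, the map
\[
g_i(z,e)=G_i\Bigl(f_i(z)+\sum_{a\in\pa(i)}\theta_{ia}z_a,\ e\Bigr)
\]
has support $A_0$ and satisfies Condition~\ref{con:ext}(b).
\end{proposition}

\begin{definition}[Range Loss]
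For distinct $i,j$ and $L\subseteq[p]\setminus\{i,j\}$, put $\Delta_{ij|L}=R_j(L)-R_j(L,i)\ge0$.
For $K\subseteq[p]\setminus\{i,j\}$, define
\begin{equation}\label{eq:rho}
\rho_{ij|K}=\max\bigl\{\Delta_{ij|L}:K\subseteq L\subseteq[p]\setminus\{i,j\},\ |L|\le|K|+s-1\bigr\}.
\end{equation}
\end{definition}

\begin{lemma}[Automatic Thresholdability]\label{lem:thr}
Under Conditions~\ref{con:bd} and~\ref{con:ext}, $\rho_{ij|K}>0$ if and only if $\{i,j\}\in E_K$.
For peaked maps the same is true of $\Delta_{ij|K}$.
\end{lemma}

The measure depends on the law of $Z$ only through its support, so dependence among the factors cannot close the gap.
The margin
\[
\gamma=\tfrac12\min\bigl\{\rho_{ij|K}:|K|\le s,\ \{i,j\}\in E_K\bigr\}
\]
is always positive, and every threshold in $(0,\gamma)$ is valid.

\subsection{Noise Removal and Identifiability}

The sets $F_K$ are not observed, and $X_j$ itself may have infinite range.
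We reach the range loss by exponential weighting.
The next definition records how much weighting a model needs.

\begin{definition}[Modulus]\label{def:mod}
A function $c$ on $(0,1]$ with $0<c(\delta)\le\delta$ is a modulus of the model if the following hold for all $\delta$.
\begin{enumerate}
\item[(i)] Moving the arguments of any $g_i$ by at most $c(\delta)$ changes it by at most $\delta$.
\item[(ii)] Let $(K,k)$ have length at most $2s$. If $z\in F_K$ and $\bar g_k(z)\ge\max_{F_K}\bar g_k-c(\delta)$, then $z_{\pa(k)}$ is within $\delta$ of its common value on $F_{(K,k)}$.
\item[(iii)] If $|J|\le2s+1$, then $(Z_{\pa(J)},\varepsilon_J)$ falls within $\delta$ of any given point of its support with probability at least $c(\delta)$.
\end{enumerate}
\end{definition}

By compactness, every model satisfying Conditions~\ref{con:bd} and~\ref{con:ext} has a modulus, and a constant $B\ge1$ with $|g_i|\le B$ for all $i$.
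Any smaller positive function is again a modulus.
Given a threshold $\tau\in(0,1]$, set $\delta=\tau/20$, $\delta_{2s}=c(\delta)$, and $\delta_{l-1}=c(c(\delta_l)/3)$ for $l=2s,\dots,1$.
Then put
\begin{equation}\label{eq:tune}
M=\frac{4B}{\delta_0},\qquad W=2M^{2s},\qquad \beta=c\bigl(c(\delta/W)\bigr),\qquad r=\frac{1+\log(1/\beta)}{\delta}.
\end{equation}

Let $\one_j$ be the $j$th unit vector.
For $K=(k_1,\dots,k_m)$, let $u_K=\sum_{l=1}^m M^{m+1-l}\one_{k_l}$.
For a function $f$ on $\R^p$, define
\begin{align*}
D_{j,K}f&=f(u_K+\one_j)+f(u_K-\one_j)-2f(u_K),\\
T_{ij|L}f&=D_{j,L}f-D_{j,(L,i)}f .
\end{align*}
If $f(t)=\sum_lf_l(t_l)$, then $D_{j,K}f=f_j(1)+f_j(-1)-2f_j(0)$ for every $K$ not containing $j$.
Consequently
\begin{equation}\label{eq:kill}
T_{ij|L}f=0\quad\text{whenever $f$ is a sum of univariate functions.}
\end{equation}
We apply this contrast to
\[
H(t)=\max_{z,e}\sum_lt_lg_l(z,e_l),\qquad H_r(t)=\frac1r\log\E\exp\bigl(r\langle t,Y\rangle\bigr).
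\]

\begin{lemma}[Approximation by Exponential Weighting]\label{lem:tilt}
Assume Conditions~\ref{con:bd} and~\ref{con:ext}, and let $|L|\le2s-1$. Then
\[
|T_{ij|L}H-\Delta_{ij|L}|\le4\delta,\qquad |T_{ij|L}H_r-\Delta_{ij|L}|\le12\delta .
\]
Each of the six points $t$ used by $T_{ij|L}$ satisfies $\|t\|_1\le W$ and $\Prob(\langle t,Y\rangle\ge H(t)-\delta)\ge\beta$.
\end{lemma}

Independent additive noise changes a cumulant generating function by a sum of univariate terms, which \eqref{eq:kill} removes.
With characteristic functions, the same reasoning applies to noise that has no moments.

\begin{theorem}[Identifiability of the Core]\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(a)] Let two models satisfy Conditions~\ref{con:bd} and~\ref{con:ext}, with arbitrary laws for the $\eta_i$.
If they give the same distribution of $X$, their supports have the same core.
If both also satisfy Condition~\ref{con:dp}, they have the same $d$ and the same $A_0$.
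\item[(b)] Conversely, any two supports with the same core belong to two models that satisfy Conditions~\ref{con:bd} and~\ref{con:ext}(a) and give the same distribution of $X$.
\end{enumerate}
\end{theorem}

Keeping one factor for each core set turns any support into one that has the same core and satisfies Condition~\ref{con:dp}.
By part (b), no further support can be admitted without losing identifiability over peaked models.

\begin{remark}[Additive Maps]
More can be identified among peaked maps of the form $g_j=\sum_ag_{ja}(z_a)$.
If $o_{ja}>0$ is the range of $g_{ja}$, then $R_j(K)=\sum_{a\in\pa(j)\setminus\pa(K)}o_{ja}$.
Inclusion--exclusion, which \citet{Kivva} apply to counts of mixture components, gives for $j\in J$
\[
\sum_{K\subseteq J\setminus\{j\}}(-1)^{|K|}R_j(J^c\cup K)=\sum_{a:\,C_a=J}o_{ja}.
\]
For $|J|\ge2$ the coefficients on the left sum to zero, so the left side is a combination of range losses.
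Every child set of size at least two is then identified.
\end{remark}

\begin{remark}[Role of the Assumptions]
Let $U,V$ be independent, and measure each of $U$, $V$ and $U+V$ twice with Gaussian noise.
The factors $(U,V)$ and $(U,U+V)$ give different cores.
If $U,V$ are Gaussian, both descriptions have product support and monotone maps, so boundedness cannot simply be dropped.
If $U,V$ are uniform, the example shows the same for product support.
If $U,V$ are binary, a single four-valued factor encodes both, so Condition~\ref{con:ext} cannot be dropped either.
\end{remark}

\subsection{Error Bounds and Consistency}

Suppose that we observe $n$ independent copies of $X$, and that the additive noise is sub-Gaussian:
\begin{equation}\label{eq:subg}
\E\exp\bigl(v(\eta_i-\E\eta_i)\bigr)\le\exp(B^2v^2/2)\qquad\text{for all $v\in\R$ and all $i$.}
\end{equation}
Form $\lfloor n/N\rfloor$ disjoint blocks of size
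\[
N=\bigl\lceil16\exp(4r^2B^2W^2)\bigr\rceil .
\]
Average $\exp(r\langle t,X\rangle)$ within each block and take the median of the averages \citep{NY}.
Let $\hat H(t)$ be $1/r$ times the logarithm of this median.
Put $\hat\Delta_{ij|L}=T_{ij|L}\hat H$, obtain $\hat\rho_{ij|K}$ from it as in \eqref{eq:rho}, and set
\[
\hat E_K=\bigl\{\{i,j\}:i<j,\ i,j\notin K,\ \hat\rho_{ij|K}>\tau\bigr\}.
\]
Applying the rule of Lemma~\ref{lem:graph}(a) to these edge sets gives a family $\hat\cC$.
Let $\hat A$ be the support with one factor for each member of $\hat\cC$.

\begin{theorem}[High-Dimensional Consistency]\label{thm:cons}
Assume Conditions~\ref{con:bd} and~\ref{con:ext} and the bound \eqref{eq:subg}.
\begin{enumerate}
\item[(a)] For every $\tau\in(0,1]$ with $\tau<\gamma$,
\begin{equation}\label{eq:bound}
\Prob\bigl(\hat\cC\ne\core(A_0)\bigr)\le3p^{2s+1}\exp\bigl(-\lfloor n/N\rfloor/8\bigr),
\end{equation}
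where $N$ depends only on $s$, $B$, $c$ and $\tau$.
\item[(b)] Write $c_k(x)=\exp(-kx^{-k})$.
The threshold and all other tuning parameters can be chosen from $(n,p,s)$ alone so that the following holds.
Consider any sequence of models with common $s$ and $B$, a common modulus $c_{k_0}$ for some $k_0$, and margins bounded away from zero.
If $\log p_n=o(n)$, then
\[
\lim_{n\to\infty}\Prob\bigl(\hat\cC=\core(A_0)\bigr)=1 .
\]
If Condition~\ref{con:dp} also holds, then $\lim_{n\to\infty}\Prob(\hat A=A_0)=1$.
\end{enumerate}
\end{theorem}

The theorem includes a guarantee for partial recovery.
When Condition~\ref{con:dp} fails, every reported set is still the exact child set of a true factor, and the reported sets cover every parent-sharing pair.
By Theorem~\ref{thm:id}(b), no method can promise more over all peaked models.

\begin{remark}[Sample Size]\label{rem:size}
The order $\log p$ is necessary.
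Already with $s=B=\gamma=1$, a common modulus and independent factors, every estimator has worst-case error probability at least $1-(n+1)\log2/\log(p/6)$ for even $p\ge8$.
The constant $N$ is very large, but it can be reduced when $\eta=0$.
In that case one may take $\hat H(t)$ to be the sample maximum of $\langle t,X\rangle$, and \eqref{eq:bound} becomes $3p^{2s+1}\exp(-n\beta)$.
For fixed $s$ and $B$ and a power-law modulus, $1/\beta$ is polynomial in $1/\tau$.
\end{remark}

\begin{example}\label{ex}
Let $Z$ be centered Gaussian with unit variances and a covariance matrix whose eigenvalues are at least $\lambda>0$. Let
\[
X_i=\sum_{a\in\pa(i)}\theta_{ia}\tanh Z_a+\eta_i,\qquad \lambda\le|\theta_{ia}|\le1,\qquad\eta_i\sim\mathcal N(0,1).
\]
Then $\gamma\ge\lambda$, and Theorem~\ref{thm:cons} applies with $B=s$ and a modulus $c_{k_0}$ depending only on $s$ and $\lambda$.
\end{example}

Many of these models are not thresholdable by correlation, because strongly loaded children of two correlated factors can be more correlated than weakly loaded children of one factor.

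\section{The Range Thresholding Algorithm}\label{sec:alg}

Algorithm~\ref{alg} assembles the steps.
It returns a single structure, so no nonlinear models need to be fitted to choose among thresholds.

\begin{algorithm}[h]
\caption{Range Thresholding Algorithm}\label{alg}
\KwIn{Sample of size $n$, parent bound $s$, and tuning parameters $(\tau,M,r,N)$}
\KwOut{Number of factors $\hat d$ and support $\hat A$}
Compute $\hat\Delta_{ij|L}$ for all $i<j$ and $L\subseteq[p]\setminus\{i,j\}$ with $|L|\le2s-1$\;
Compute $\hat E_K$ for all $|K|\le s$, and set $\hat\cC=\emptyset$\;
\For{$i<j$}{
Form the sets \eqref{eq:I} from the estimated graphs, for all $|K|\le s-1$ with $\{i,j\}\in\hat E_K$\;
Add the maximal ones to $\hat\cC$\;
}
Set $\hat d=|\hat\cC|$, and let $\hat A$ have the members of $\hat\cC$ as its child sets\;
\end{algorithm}

For fixed $s$, the first step takes $O(np^{2s+1})$ arithmetic operations and the others take $O(p^{2s+1})$.
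Less is needed when the map is peaked and the UCC is known to hold.
By Lemma~\ref{lem:thr}, it is then enough to threshold the bivariate statistics $\hat\Delta_{ij|\emptyset}$, at cost $O(np^2)$, and to search the resulting graph for independent maximal cliques.

\section{Discussion}\label{sec:disc}

We have shown that the extremes of a bounded nonlinear factor model reveal its structure under arbitrary dependence among factors with product support.
Thresholdability becomes a consequence of the model, and the threshold need not be known.
Unique children are replaced by a condition that cannot be weakened over peaked maps.

Our hypotheses do not contain those of \citet{KZ26}.
Their theorem still applies to unbounded signals when a valid threshold is supplied, and the example in the introduction shows that in that generality the threshold cannot be dispensed with.
Our high-dimensional result keeps the number of parents per variable bounded, and its sample size is optimal in $p$ only.
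We have not evaluated the estimator numerically, and the constant for Gaussian noise is too large to guide practice.
The best dependence on $\gamma$ and $s$ remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:graph}}

(a) The pair $\{i,j\}$ is in $E_K$ exactly when some child set contains it and avoids $K$.
Therefore, for $\{i,j\}\in E_K$,
\[
I_{ij}(K)=\bigcap\{C_a:i,j\in C_a,\ C_a\cap K=\emptyset\}.
\]
Any set in this intersection contains a minimal child set containing $i$ and $j$, and that set also avoids $K$.
So $I_{ij}(K)$ is contained in one of the minimal sets.

Conversely, let $C$ be one of the minimal sets.
Each common parent $b$ of $i$ and $j$ with $C_b\ne C$ has a child outside $C$.
Choosing one such child for each $b$ gives a set $K$ with $|K|\le s-1$, $\{i,j\}\in E_K$ and $I_{ij}(K)=C$.
No minimal set contains another, so they are exactly the maximal sets of the form $I_{ij}(K)$.

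(b) The closed neighborhood of a non-isolated vertex $i$ of $\cG_K$ is the union of the sets $C_a$ with $a\in\pa(i)\setminus\pa(K)$.
Every independent maximal clique of size at least two therefore contains a child set.
By the choice of $k$, every child set occurs as such a clique.
Since no child set contains another, the child sets are the minimal ones.
To see that $k=s-1$ qualifies, fix $i\in C_a$ and put in $K$ one member of $C_b\setminus C_a$ for each other parent $b$ of $i$. \qed

\subsection{Proof of Proposition~\ref{prop:rand}}

The parent sets remain independent after conditioning.
For $a\ne b$, each contains $a$ but not $b$ with probability at least $\alpha(1-\alpha)$, so $\Prob(C_a\subseteq C_b)\le\exp(-p\alpha(1-\alpha))$.
Each contains $a$ with probability at least $\alpha$, so
\[
\Prob(|C_a|\le1)\le(1-\alpha)^p+p\alpha(1-\alpha)^{p-1}\le(1+p\alpha)\exp(-(p-1)\alpha).
\]
Condition~\ref{con:dp} holds outside these events, and a union bound finishes the proof. \qed

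\subsection{Proof of Proposition~\ref{prop:gen}}

Write $y_i(z)=f_i(z)+\sum_a\theta_{ia}z_a$.
The functions $G_i^+=\max_eG_i(\cdot,e)$ and $G_i^-=\min_eG_i(\cdot,e)$ are strictly increasing.
For $(i,a)\in A_0$, at most one value of $\theta_{ia}$ makes $y_i$ independent of $z_a$.
Hence the support is $A_0$ for almost every $\theta$.

Fix a sequence $(K,k)$ and all rows of $\theta$ other than $\theta_k$.
This fixes the compact set $F_K$, and $F_{(K,k)}$ is the set of maximizers of $y_k$ on it.
The maximum is a finite convex function of $\theta_k$, and $z_{\pa(k)}$ is a subgradient for every maximizer $z$.
A finite convex function is differentiable almost everywhere.
So for almost every $\theta_k$, all maximizers agree on $\pa(k)$.

Next suppose $\pa(j)\setminus\pa(K)=\{a\}$.
Then $j\notin K$, so $F_K$ does not depend on $\theta_j$, and $F_K$ does not restrict $z_a$.
Thus $y_j$ is constant on $F_K$ for at most one value of $\theta_{ja}$.
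Otherwise its extreme values on $F_K$ satisfy $y_-<y_+$, and
\[
G_j^+(y)-G_j^-(y)<G_j^+(y_+)-G_j^-(y_-)\qquad\text{for all }y\in[y_-,y_+].
\]
When the points of $F_K$ agree on $\pa(K)$, fixing $z_a$ fixes $y_j$, and so strictly reduces the range.

There are finitely many sequences, and the exceptional sets are measurable by the measurable maximum theorem.
By Fubini's theorem, all the statements above hold together for almost every $\theta$.
Agreement on all of $\pa(K)$ follows because the sets $F_K$ are nested along a sequence. \qed

\subsection{Proof of Lemma~\ref{lem:thr}}

We first show that for some point $z^K$,
\begin{equation}\label{eq:face}
F_K=\{z\in\cZ:z_{\pa(K)}=z^K\}.
\end{equation}
Membership in $F_K$ depends only on $z_{\pa(K)}$, so this is immediate in case (b) of Condition~\ref{con:ext}.
In case (a), suppose \eqref{eq:face} holds for $K$.
Moving a coordinate $a\in\pa(k)\setminus\pa(K)$ to $\pi_{ka}$ stays in $F_K$ and strictly increases $\bar g_k$.
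Every maximizer thus has all these coordinates at their peaks, which gives \eqref{eq:face} for $(K,k)$.

Suppose $\{i,j\}\notin E_K$ and $L\supseteq K$.
Passing from $F_L$ to $F_{(L,i)}$ fixes only the coordinates in $\pa(i)\setminus\pa(L)$.
None of these is a parent of $j$, so $\Delta_{ij|L}=0$.
Hence $\rho_{ij|K}=0$.

Now let $a$ be a common parent of $i$ and $j$ outside $\pa(K)$.
In case (a), every maximizer of $g_j$ on $F_K\times\cE_j$ has $z_a=\pi_{ja}$.
No minimizer does, since any other value of $z_a$ would lower $g_j$.
The set $F_{(K,i)}$ fixes $z_a$, so it excludes all maximizers or all minimizers.
By compactness, $\Delta_{ij|K}>0$.

In case (b), form $L$ by adding to $K$ one member of $C_b\setminus C_a$ for each parent $b\ne a$ of $j$.
At most $s-1$ indices are added, and none is $i$ or $j$.
Then $\pa(j)\setminus\pa(L)=\{a\}$.
Clamping $i$ fixes $z_a$, so $\Delta_{ij|L}>0$. \qed

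\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $K=(k_1,\dots,k_m)$ with $m\le2s$ and $j\notin K$, and write $K_l=(k_1,\dots,k_l)$.
Note that $M\ge2$, and that $\delta_0\le\delta_{l-1}\le c(\delta_l)/3\le\delta_l$ for $1\le l\le2s$.

\emph{Step 1: location of the maximizers.}
Let $(z,e)$ attain $H(u_K+v\one_j)$, where $v\in\{-1,0,1\}$.
We show by induction on $l$ that $z$ is within $\delta_l$ of $z^K$ on $\pa(K_l)$.
There is nothing to prove for $l=0$.

For the inductive step, put $k=k_l$ and $U=\pa(k)\setminus\pa(K_{l-1})$.
Let $g^*$ be the maximum of $\bar g_k$ on $F_{K_{l-1}}$.
It is attained when the parents of $k$ take their values in $z^K$.
Obtain $z'$ from $z$ by setting the coordinates in $U$ to those of $z^K$.
Obtain $z''\in F_{K_{l-1}}$ from $z$ by doing the same on $\pa(K_{l-1})$ instead.

Replace $z$ by $z'$ and choose $e_k$ optimally.
The terms of $k_1,\dots,k_{l-1}$ do not change.
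The term of $k$ has weight $M^{m+1-l}$.
The later terms, including that of $j$, have total absolute weight at most $2M^{m-l}$, and each of their signals changes by at most $2B$.
Optimality of $(z,e)$ therefore gives
\[
\bar g_k(z)\ge g_k(z,e_k)\ge\bar g_k(z')-4B/M\ge\bar g_k(z')-c(\delta_l)/3 .
\]
The induction hypothesis and Definition~\ref{def:mod}(i) give
\[
\bar g_k(z')\ge g^*-c(\delta_l)/3,\qquad \bar g_k(z'')\ge\bar g_k(z)-c(\delta_l)/3 .
\]
Together these yield $\bar g_k(z'')\ge g^*-c(\delta_l)$.
By Definition~\ref{def:mod}(ii), $z_U=z''_U$ is within $\delta_l$ of $z^K_U$, which completes the induction.
In particular, $z_{\pa(K)}$ is within $c(\delta)$ of $z^K$.

\emph{Step 2: the function $H$.}
Let $\mu$ be the maximum of $g_j$ on $F_K\times\cE_j$.
At a point attaining $H(u_K+\one_j)$, Step~1 gives $g_j\le\mu+\delta$.
Hence $H(u_K+\one_j)\le H(u_K)+\mu+\delta$.

For a lower bound, start at a point attaining $H(u_K)$.
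Reset $e_j$ and the coordinates outside $\pa(K)$ to their values at a point attaining $\mu$.
This leaves the terms of $K$ unchanged and makes $g_j\ge\mu-\delta$.
Hence $H(u_K+\one_j)\ge H(u_K)+\mu-\delta$.

The same argument applies to $-g_j$.
Adding the two estimates gives $|D_{j,K}H-R_j(K)|\le2\delta$.
Taking $K=L$ and $K=(L,i)$ proves the first inequality of the lemma.

\emph{Step 3: the function $H_r$.}
Each of the six points $t$ has at most $2s+1$ nonzero entries, and $\|t\|_1\le1+M+\dots+M^{2s}\le W$.
With probability at least $\beta$, the factors and errors that enter $\langle t,Y\rangle$ are within $c(\delta/W)$ of a given maximizer.
On that event $\langle t,Y\rangle\ge H(t)-\delta$.
It follows that
\[
H(t)\ge H_r(t)\ge H(t)-\delta-r^{-1}\log(1/\beta)\ge H(t)-2\delta .
\]
The positive coefficients of $T_{ij|L}$ sum to $4$ and the negative ones to $-4$.
Thus $|T_{ij|L}(H_r-H)|\le8\delta$, which proves the second inequality. \qed

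\subsection{Proof of Theorem~\ref{thm:id}(a)}

Let $Y$ and $Y'$ be the signals of the two models, and choose $s$, $B$ and $c$ valid for both.
Write $\varphi$ for characteristic functions.
None of them vanishes near the origin, and there the noise cancels from the ratio
\[
\frac{\varphi_X(t)}{\prod_l\varphi_{X_l}(t_l)}=\frac{\varphi_Y(t)}{\prod_l\varphi_{Y_l}(t_l)} .
\]
The same holds for $Y'$, so
\[
\varphi_Y(t)\prod_l\varphi_{Y'_l}(t_l)=\varphi_{Y'}(t)\prod_l\varphi_{Y_l}(t_l)
\]
on a real neighborhood of the origin.
Both sides are entire because the signals are bounded, so the identity holds on $\mathbb C^p$.
At purely imaginary arguments all terms are positive.
Taking logarithms there shows that $H_r-H'_r$ is a sum of univariate functions.

By \eqref{eq:kill} and Lemma~\ref{lem:tilt}, $|\Delta_{ij|L}-\Delta'_{ij|L}|\le24\delta$ whenever $|L|\le2s-1$.
Since $\delta$ can be arbitrarily small, these range losses coincide.
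Lemma~\ref{lem:thr} gives the same graphs $\cG_K$ for $|K|\le s$, and Lemma~\ref{lem:graph}(a) gives the same core.
Under Condition~\ref{con:dp}, the core lists each factor's child set exactly once. \qed

\subsection{Proof of Theorem~\ref{thm:id}(b)}

Let $\cC$ be the common core, and let $m$ be at least the number of factors in either support.
For each support we construct a model whose law depends only on $\cC$ and $m$.
The construction uses the lattice points of a Minkowski sum of simplices, a polytope studied by \citet{Postnikov}.

Suppose that each $C\in\cC$ distributes $q$ tokens among its members.
Let $P_q\subseteq\mathbb Z^p$ be the set of possible vectors of total holdings, so that $P_q+P_{q'}=P_{q+q'}$.
Put $Q=p^2$.
If $\cC$ is empty, every factor has one child and only the bits added in the last step are needed.
So assume $\cC\neq\emptyset$, and hence $p\ge2$.

\emph{The map.}
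For each $C\in\cC$, choose one factor with child set $C$ and call it a main factor.
Call the other factors with at least two children extra.
By the definition of the core, any two children of an extra factor $a$ lie in some $C\in\cC$ with $C\subseteq C_a$.

There are $m$ rounds.
The value of the main factor of $C$ specifies, for every round, a distribution of $Q$ tokens among the members of $C$.
Each extra factor $a$ is assigned its own round, and its value is a member $w\in C_a$.
In that round, the distribution of each $C\in\cC$ with $w\in C\subseteq C_a$ is modified: every member other than $w$ who holds at least two of its tokens passes one to $w$.
Let $g_i$ be the final number of tokens held by $i$, summed over all sets and rounds.
Each factor has finitely many values, which we code as real numbers.
The function $g_i$ involves only the parents of $i$.

\emph{The map is peaked.}
For the main factor of $C$ and $i\in C$, the peak gives $i$ all $Q$ tokens in every round.
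This is clearly the unique best choice in a round where $C$ is not modified.
If it is modified with $w\ne i$, an initial holding $y$ becomes $y-1$ when $y\ge2$ and stays $y$ otherwise.
This is uniquely largest at $y=Q$, since $Q\ge3$.
If $w=i$, every donor keeps a token, so $i$ ends with $Q$ tokens only if it began with $Q$.

For an extra factor $a$ and $i\in C_a$, the peak is the value $i$.
Under that value $i$ loses no tokens in the round of $a$, and under a value $w\ne i$ it gains none.
Choose $C\in\cC$ with $\{i,w\}\subseteq C\subseteq C_a$.
Since $Q>p$, some member holds at least two tokens of $C$ in this round.
If that member is $i$, then $i$ loses a token under the value $w$.
Otherwise $i$ gains a token under the value $i$.
In either case $g_i$ is strictly larger at the peak.
This also shows that the map has the prescribed support.

\emph{The image is $P_{mQ}$.}
The rounds can be specified separately, and each has its outcome in $P_Q$.
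It suffices to show that the round of an extra factor $a$ can produce any $x\in P_Q$.

The point $x/Q$ lies in the polytope $\Pi=\sum_{C\in\cC}\operatorname{conv}\{\one_i:i\in C\}$, whose dimension is at most $p-1$.
By Carath\'eodory's theorem, it is a convex combination in which some vertex $v$ has weight at least $1/p$.
Hence $x-pv$ is an integer point of $(Q-p)\Pi$.
A feasible transportation problem with integer margins has an integer solution, so $x-pv\in P_{Q-p}$.

The vertex $v$ is the unique maximizer on $\Pi$ of some linear function with distinct coefficients.
Thus $v=\sum_{C\in\cC}\one_{\operatorname{top}(C)}$, where $\operatorname{top}(C)$ is the member of $C$ with the largest coefficient.
So $x$ arises from distributions in which $\operatorname{top}(C)$ holds at least $p$ tokens of $C$, for every $C$.

Take $w=\operatorname{top}(C_a)$.
Whenever $w\in C\subseteq C_a$, we have $w=\operatorname{top}(C)$.
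In each such $C$, let $w$ first hand one token to every other member who holds at least one.
The modification undoes exactly these transfers, so the round produces $x$.

\emph{The distribution.}
Draw $x$ uniformly from $P_{mQ}$, and then draw the main and extra factors uniformly from $g^{-1}(x)$.
Every combination of values has positive probability, so the support is a product, and $g(Z)$ is uniform on $P_{mQ}$.

Finally, let each factor with a single child $i$ be an independent fair bit that is added to $g_i$, with peak $1$.
Let $\eta_i$ be a sum of further fair bits, bringing the total number for $i$ to $m$.
For both supports, $X$ is then a uniform point of $P_{mQ}$ plus independent $\operatorname{Binomial}(m,1/2)$ coordinates. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

(a) Fix $t$ with $\|t\|_1\le W$ and put $\xi=\exp(r\langle t,X\rangle)$.
By independence, the bound $|\langle t,Y\rangle|\le BW$, \eqref{eq:subg} and Jensen's inequality,
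\[
\frac{\E\xi^2}{(\E\xi)^2}\le\exp(2rBW)\exp(2r^2B^2W^2)\le\frac N{16}.
\]
By Chebyshev's inequality, a block average falls outside $[\frac12\E\xi,\frac32\E\xi]$ with probability at most $1/4$.
The median falls outside only if at least half of the averages do.
By Hoeffding's inequality, this has probability at most $\exp(-\lfloor n/N\rfloor/8)$.
Otherwise
\[
|\hat H(t)-r^{-1}\log\E\xi|\le r^{-1}\log2\le\delta .
\]

There are at most $p^{2s+1}/2$ triples $(i,j,L)$ with $i<j$ and $|L|\le2s-1$, and each uses six points.
So the last inequality holds at all of these points, except with the probability in \eqref{eq:bound}.
As a function of $t$, $r^{-1}\log\E\xi$ is $H_r(t)$ plus a sum of univariate functions.
The absolute coefficients of $T_{ij|L}$ sum to $8$.
Hence \eqref{eq:kill} and Lemma~\ref{lem:tilt} give
\[
|\hat\Delta_{ij|L}-\Delta_{ij|L}|\le8\delta+12\delta=\tau ,
\]
and therefore $|\hat\rho_{ij|K}-\rho_{ij|K}|\le\tau$ for all $|K|\le s$.

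By Lemma~\ref{lem:thr}, a non-edge then has $\hat\rho_{ij|K}\le\tau$, while an edge has $\hat\rho_{ij|K}\ge2\gamma-\tau>\tau$.
Thus $\hat E_K=E_K$ for all $|K|\le s$, and Lemma~\ref{lem:graph}(a) gives $\hat\cC=\core(A_0)$.

(b) Let $N_k$ be the block size obtained from $\tau=1/k$, $B=k$ and $c=c_k$.
It depends only on $s$ and $k$.
Let $k_n$ be the largest $k\le n$ with
\[
3p_n^{2s+1}\exp\bigl(-\lfloor n/N_k\rfloor/8\bigr)\le1/k ,
\]
and use the tuning parameters of level $k_n$. If there is no such $k$, return the empty family.
Since $\log p_n=o(n)$, each fixed $k$ eventually qualifies, so $k_n\to\infty$.
For large $n$ we thus have $k_n\ge B$, $1/k_n<\gamma$ and $c_{k_n}\le c_{k_0}$.
Part (a) then bounds the error probability by $1/k_n\to0$.
Under Condition~\ref{con:dp}, $\hat\cC=\core(A_0)$ implies $\hat A=A_0$. \qed

\subsection{Proof of Remark~\ref{rem:size}}

Let the child sets form a uniformly random perfect matching of $[p]$.
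Let the factors be independent random signs, and let each $X_i$ be its parent plus standard Gaussian noise.
Each coordinate has variance $2$ and noise variance $1$, so the sample carries at most $(np/2)\log2$ nats of information about the matching.
There are at least $(p/2)!\ge(p/6)^{p/2}$ matchings.
Fano's inequality gives the stated lower bound.

If $\eta=0$, Lemma~\ref{lem:tilt} shows that the sample maximum lies in $[H(t)-\delta,H(t)]$, except with probability at most $(1-\beta)^n\le\exp(-n\beta)$.
When this holds at all the points used, $|\hat\Delta_{ij|L}-\Delta_{ij|L}|\le8\delta\le\tau$.
The proof of Theorem~\ref{thm:cons}(a) then applies unchanged.
For a power-law modulus, \eqref{eq:tune} obtains $\beta$ from $\tau$ by composing a number of power functions that depends only on $s$. \qed

\subsection{Proof of Example~\ref{ex}}

Rescale each factor by $z\mapsto(1+\tanh z)/2$.
The support becomes $[0,1]^d$, and each $g_i$ becomes affine with slopes $2\theta_{ia}$.
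The map is peaked, $|g_i|\le s$, and
\[
R_j(K)=2\sum_{a\in\pa(j)\setminus\pa(K)}|\theta_{ja}| .
\]
Hence $\gamma\ge\lambda$.
Parts (i) and (ii) of Definition~\ref{def:mod} hold whenever $c(\delta)\le\lambda\delta/(2s)$.

For part (iii), an interval of radius $\delta$ centered in $[0,1]$ meets $[\delta/4,1-\delta/4]$ in an interval of length at least $\delta/2$.
On the original scale, this is an interval of length at least $\delta$ on which $|z|\le\log(4/\delta)$.
The covariance matrix of any $q\le s(2s+1)$ factors has determinant at most $1$ and eigenvalues at least $\lambda$.
The probability in part (iii) is therefore at least
\[
\bigl(\delta/\sqrt{2\pi}\bigr)^{q}\exp\bigl(-q\log^2(4/\delta)/(2\lambda)\bigr).
\]
For $k_0$ large enough in terms of $s$ and $\lambda$, both this quantity and $\lambda\delta/(2s)$ exceed $c_{k_0}(\delta)$ for all $\delta\in(0,1]$. \qed

\end{document}
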